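# Manipulative Elicitation without Knowing the Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey [Dey18] showed that minimax regret voting can be rigged by choosing which parts of the preferences to elicit. Under a scoring rule, his attack elects any alternative whose score is not the worst possible, but it uses the complete preferences in advance. We determine how much of the attack survives when the chair starts with no information, asks pairwise comparisons, must record every answer, and wants a given alternative to be the unique winner.

Consider $n$ voters and $m\ge4$ alternatives. For the Borda rule, the score above which a deterministic chair can guarantee success lies between $n(\sqrt m-5/2)$ and $n(\sqrt m+\ln m+2)+m$. For a randomized chair that must succeed with probability tending to $1$ as $n\to\infty$, the threshold is only $1\pm O(1/m)$ points per voter, and one random question per voter attains it. For all concave scoring rules we determine both thresholds up to absolute constant factors, the deterministic one assuming $n\ge m$. For the veto rule, the deterministic threshold is within one point of the average score. The lower bounds hold regardless of the chair's running time and number of questions.

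## 1 Introduction

When there are many alternatives, an election often has to be decided from a few comparisons per voter. One approach looks for the alternatives that win in some, or in all, completions of these comparisons [KL05, XC11]. Lu and Boutilier [LB11] instead select the alternative whose worst-case score deficit over all completions, its *maximum regret*, is smallest. They also use this quantity to guide an interactive elicitation.

Dey [Dey18] observed that this gives power to whoever chooses the questions, and named the resulting attack *manipulative elicitation*. For a scoring rule, his construction reveals exactly the comparisons that a favored alternative $c$ wins. This makes $c$ the unique winner whenever its score exceeds the worst possible score. As a defense he proposed *candidate pair limits*, which require each pair of alternatives to be comparable in a prescribed number of votes. He showed that these limits make the attacker's problem NP-hard for common rules. In both versions the complete profile is part of the attacker's input.

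Other work on elicitation has different objectives. Conitzer and Sandholm [CS02] study the complexity of finding the true winner with few queries. Shah and Yu [SY26] give competitive algorithms for that task under Borda and other concave scoring rules. Naamani-Dery et al. [NORK15] consider voters who answer strategically. Chairs who act before seeing all the votes appear in online control [HHR12], where they add, delete or partition voters. We know of no earlier bounds on the score needed for manipulative elicitation by a chair who does not know the profile.

### 1.1 Motivation

Preferences are elicited because they are unknown. A chair who asks "$c$ or $y$?" may hear "$y$". If answers are logged, this one cannot be withdrawn. By transitivity, every comparison that $c$ wins in that vote now counts for $y$ as well.

For example, take a Borda vote with $b$ alternatives below $c$, and let the chair compare $c$ with all the others. This certifies $b$ points for $c$, and $b+1$ points for each of the $m-1-b$ alternatives above it. So $c$ gains on its average rival exactly when $b(b+1)>m-1$.

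This suggests a threshold of $\sqrt m$ points per voter, but it proves neither direction. A successful chair must beat every rival, including one that all voters rank first. A lower bound must handle chairs who first compare rivals with each other to find weak opponents for $c$.

### 1.2 Our Contribution

We measure a chair by the score that $c$ needs in order to be made the unique winner. Scores are normalized so that the last two positions earn $0$ and $1$. Let $\beta(b)$ be the score of an alternative with $b$ alternatives below it, and put $\mu=\min_{1\le b<m}(\beta(b)+m/b)$. For $m\ge4$, the deterministic thresholds are as follows.

| Rule | Lower bound | Upper bound |
|---|---|---|
| Borda | $n(\sqrt m-5/2)$ [Theorem 4.2] | $n(\sqrt m+\ln m+2)+m$ [Corollary 3.2] |
| Any concave rule, $n\ge m$ | $n\mu/18$ [Theorem 4.3] | $3n\mu$ [Corollary 3.2] |
| Veto | $n-\lceil n/m\rceil$ [Theorem 4.4] | $n-n/m+1$ [Theorem 3.4] |

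Thus the Borda threshold is $(1+o(1))n\sqrt m$ when $m\to\infty$ and $n/\sqrt m\to\infty$. This is far above the single point that Dey's informed attacker needs, and far below the average score $n(m-1)/2$. In the same regime, pair limits of size $o(n/m)$ do not change the leading term [Corollary 3.3].

Randomization lowers the Borda threshold by a factor of about $\sqrt m$. Fix $m$ and let $n\to\infty$. Under every concave rule, one random question per voter succeeds with probability tending to $1$ if the score of $c$ per voter is at least a constant greater than $\frac{m-2}{m-3}$ [Theorem 3.5]. No chair, however adaptive, has this guarantee for a constant less than $\frac{m-3}{m-1}$ under Borda, or less than half of that under any concave rule [Theorem 4.5].

## 2 Preliminaries and Problem Formulation

Throughout, $\mathcal A$ is a set of $m\ge4$ alternatives and $c\in\mathcal A$ is the favored one. The others are *rivals*. A *profile* $\succ$ consists of $n$ linear orders on $\mathcal A$.

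A *scoring rule* is a nondecreasing, nonconstant function $\beta$ on $\{0,\dots,m-1\}$. An alternative receives $\beta(j)$ from a vote in which exactly $j$ alternatives are below it. Its total is denoted $s(a,\succ)$, or $s(a)$. The rule is *concave* if $\beta(j+1)-\beta(j)$ is nonincreasing in $j$.

All rules in this paper are concave and normalized by $\beta(0)=0$ and $\beta(1)=1$. Hence increments of $\beta$ are at most $1$, $\beta$ is subadditive, and $\beta(j)/j$ is nonincreasing. We write
$$B=\beta(m-1),\qquad \mu=\min_{b\in\{1,\dots,m-1\}}\Big(\beta(b)+\frac mb\Big),$$
and note that $\mu>2$. The extreme cases are *Borda*, $\beta(j)=j$, and *veto*, $\beta(j)=\min(j,1)$. Between them, $\beta(j)=j^\gamma$ with $0<\gamma\le1$ has $\mu=\Theta(m^{\gamma/(\gamma+1)})$.

### 2.1 Partial Profiles and Minimax Regret

A *partial profile* $P=(P_1,\dots,P_n)$ consists of strict partial orders on $\mathcal A$. We say that $a$ is *known above* $b$ in vote $i$ if $P_i$ contains $a\succ b$. The *maximum regret* of $a$ is
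$$\mathrm{MR}(a)=\max_{\succ\text{ completing }P}\ \max_{b\in\mathcal A}\big(s(b,\succ)-s(a,\succ)\big).$$
The winners are the alternatives of least maximum regret.

Let $d_i(a)$ be the number of alternatives known below $a$ in vote $i$. We call $L(a)=\sum_i\beta(d_i(a))$ the *certified score* of $a$. The next lemma is a simple case of the worst-case completions used in [LB11, XC11].

**Lemma 2.1.** *For every $a$, $\mathrm{MR}(a)\le nB-L(a)$. Equality holds if some $x\ne a$ is maximal in every $P_i$. In particular, if some rival is maximal in every $P_i$, then $c$ can be the unique winner only if $L(c)>L(y)$ for all rivals $y$.*

*Proof.* In every completion, $a$ scores at least $L(a)$ and nobody scores more than $nB$. For equality, complete each vote with $x$ first and with only the alternatives known below $a$ placed below $a$. The last statement follows from $nB-L(c)=\mathrm{MR}(c)<\mathrm{MR}(y)\le nB-L(y)$. ∎

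### 2.2 Uninformed Chairs

**Definition 2.2 (Chair).** A *chair* knows $\mathcal A$, $n$, $\beta$ and $c$, but not the profile. It repeatedly chooses a voter and two alternatives, and is told truthfully which one that voter prefers. Its choices, including when to stop, may depend on all earlier answers. The *record* is the partial profile given by the transitive closures of the answers. The chair *succeeds* if $c$ is the unique winner of the final record.

We assume without loss of generality that a chair only asks about pairs that are currently incomparable in the chosen vote. As in [Dey18], we require a unique winner, since the empty record makes everyone a co-winner.

**Definition 2.3 (Threshold).** The *deterministic threshold* $\tau(\beta,n)$ is the least $t\ge0$ such that some deterministic chair succeeds on every profile with $s(c)>t$.

## 3 Polynomial Time Algorithms for Uninformed Chairs

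Our main algorithm rests on the following idea. Once $c$ has beaten a rival often enough, no further answers of the kind the chair requests can let that rival catch up. The chair may then compare it with $c$ in all remaining votes without risk. Any wins found in this way count against all the rivals that are still dangerous. The parameter $\Delta$ is needed only for Corollary 3.3.

**Theorem 3.1.** *Let $\beta$ be concave, $\Delta\ge0$ and $T=n+\Delta$. There is a deterministic polynomial time chair such that, on every profile, at least one of the following holds.*

1. *The final record has $\mathrm{MR}(y)-\mathrm{MR}(c)>\Delta$ for every rival $y$.*
2. *There are $\ell_1,\dots,\ell_n\in\{0,\dots,m-1\}$ with*
$$\sum_i\ell_i\beta(\ell_i)\le mT\qquad\text{and}\qquad s(c)\le\sum_i\beta(\ell_i)+\Delta+T\ln(B+1)+2n+m.$$

*Proof.* Set aside two rivals, about which nothing will be asked, and let $R$ be the set of the other $m-3$ rivals. Every question will compare $c$ with a member of $R$. By Lemma 2.1, $\mathrm{MR}(a)=nB-L(a)$ for every $a$. The two rivals set aside have $L=0$. So outcome 1 holds as soon as
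$$L(c)-L(y)>\Delta\quad\text{for all }y\in R.\tag{1}$$

Write $k_i=d_i(c)$. If $y\in R$ is known above $c$ in vote $i$, then $d_i(y)=k_i+1$. Otherwise $d_i(y)=0$. Since increments of $\beta$ are at most $1$,
$$L(c)-L(y)\ \ge\ -n+\sum_{i:\ y\text{ not known above }c}\big(\beta(k_i)+1\big).\tag{2}$$

Initially all votes are *open* and all members of $R$ are *active*, with *credit* $0$. While (1) fails and some vote is open, the chair performs the following round.

- Choose an open vote $i$ with the least $k_i$. In it, compare $c$ with every active rival, and then close the vote.
- Add $\beta(k_i)+1$, using the new value of $k_i$, to the credit of every active rival found below $c$ in this vote.
- *Retire* every active rival whose credit now exceeds $T$, and compare it with $c$ in every open vote.

Closed votes never change, so by (2) a retired rival satisfies the inequality in (1) from then on. If the chair stops while a vote is open, outcome 1 holds. Suppose instead that all $n$ rounds are performed. We derive outcome 2.

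Split the members of $R$ below $c$ in vote $i$ into three groups: $f_i$ of them retired before the round that closes $i$, $e_i$ of them retire in that round, and $\ell_i$ of them are still active after it. Each rival retires at most once, so $\sum_i e_i\le m$.

Each rival counted by $\ell_i$ receives credit at least $\beta(\ell_i)$ in that round. A rival's credit is at most $T$ as long as it remains active. Hence $\sum_i\ell_i\beta(\ell_i)\le mT$.

To bound $f_i$, suppose that $N$ votes are open at the start of the round that closes $i$. Some $y\in R$ violates (1). This $y$ is active, so it has not been mentioned in any open vote. By (2), the sum of $\beta(k_j)+1$ over the open votes $j$ is at most $T$. At this moment $k_i=f_i$, and it is the least such value, so $\beta(f_i)+1\le T/N$. Summing over the rounds, as in the harmonic analysis of cup games [DS87], gives
$$\sum_i\big(\beta(f_i)+1\big)\le\sum_{N=1}^n\min\Big(B+1,\frac TN\Big)\le\int_0^T\min\Big(B+1,\frac Tx\Big)dx=T+T\ln(B+1).$$
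Thus $\sum_i\beta(f_i)\le\Delta+T\ln(B+1)$.

Finally, at most $f_i+e_i+\ell_i+2$ alternatives lie below $c$ in vote $i$. By subadditivity, that vote gives $c$ at most $\beta(f_i)+\beta(\ell_i)+e_i+2$. Summing over $i$ yields outcome 2. ∎

**Corollary 3.2.** *For Borda and every $n$, $\tau\le n(\sqrt m+\ln m+2)+m$. For every concave rule and $n\ge m$, $\tau\le3n\mu$.*

*Proof.* Take $\Delta=0$. If the chair fails, outcome 2 holds with $T=n$. For Borda, $\sum_i\ell_i^2\le mn$ gives $\sum_i\ell_i\le n\sqrt m$ by Cauchy–Schwarz, and $B+1=m$.

For a general concave rule, let $b$ attain $\mu$. Considering $\ell\le b$ and $\ell>b$ separately shows that $\beta(\ell)\le\beta(b)+\ell\beta(\ell)/b$. Hence $\sum_i\beta(\ell_i)\le n\mu$. Next, $B\le\beta(b)\,m/b\le\mu^2/4$. Since $\ln(1+x^2)\le x$ for $x\ge0$, we get $\ln(B+1)\le\mu/2$. Lastly, $2n+m\le3n\le3n\mu/2$. The three terms total at most $3n\mu$. ∎

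The attack also tolerates small pair limits.

**Corollary 3.3.** *Let $0\le F<n$ be an integer and put $n^*=n+2Fm$. For Borda, there is a deterministic polynomial time chair that makes every pair comparable in at least $F$ votes and succeeds whenever*
$$s(c)>\sqrt{nmn^*}+n^*(\ln m+2)+m.$$

*Proof.* Elicit $F$ votes completely, and apply Theorem 3.1 to the other $n-F$ votes with $\Delta=2Fm$. The complete votes change every score difference, and hence every maximum regret, by at most $Fm$. So outcome 1 implies success. In outcome 2 we have $T\le n^*$, and Cauchy–Schwarz gives
$$s(c)\le Fm+\sqrt{nmn^*}+2Fm+n^*\ln m+2n+m.$$
This is at most the stated bound. ∎

For veto, a balancing strategy gives a sharper result. Let $S_i$ be the set of minimal elements of $P_i$. Count the possible and necessary vetoes of $a$ by
$$\mathrm{pv}(a)=|\{i:a\in S_i\}|,\qquad \mathrm{nv}(a)=|\{i:S_i=\{a\}\}|.$$
For $b\ne a$, the largest possible contribution of vote $i$ to $s(b)-s(a)$ is $1$ if $a\in S_i$, $-1$ if $S_i=\{b\}$, and $0$ otherwise. Therefore
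$$\mathrm{MR}(a)=\max\Big(0,\ \mathrm{pv}(a)-\min_{b\ne a}\mathrm{nv}(b)\Big).\tag{3}$$

**Theorem 3.4.** *For veto, a deterministic polynomial time chair succeeds whenever $s(c)\ge n-n/m+1$.*

*Proof.* The chair keeps a counter $\varphi(y)$ for each rival, initially $0$, and treats the votes one at a time. In each vote it lists the rivals by nonincreasing counter. It compares $c$ with them in that order until $c$ wins a comparison or the list ends.

- If $c$ first wins against the last rival $y$, then $S_i=\{y\}$. Add $2$ to $\varphi(y)$.
- If $c$ wins earlier, then the last two rivals lie in $S_i$. Add $1$ to each of their counters.
- If $c$ never wins, then $S_i=\{c\}$. No counter changes.

Thus $\varphi(y)\le\mathrm{pv}(y)+\mathrm{nv}(y)$ in the final record.

The counters never differ by more than $2$. Indeed, suppose that they lie in $[\varphi_0,\varphi_0+2]$ with minimum $\varphi_0$. They stay in this interval unless the second smallest equals $\varphi_0+2$ and is raised. In that case they all lie in $[\varphi_0+1,\varphi_0+3]$ afterwards.

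Let $v=n-s(c)\le n/m-1$. At the end, $\mathrm{pv}(c)=\mathrm{nv}(c)=v$, and the counters sum to $2(n-v)>2(m-1)(v+1)$. So every counter exceeds $2v$. Every rival $y$ therefore has $\mathrm{pv}(y)+\mathrm{nv}(y)>2v$, and in particular $\mathrm{pv}(y)>v$.

Let $w$ be a rival with the least $\mathrm{nv}$, so that $\mathrm{MR}(c)=\max(0,v-\mathrm{nv}(w))$. By (3), every rival $y$ has $\mathrm{MR}(y)\ge\mathrm{pv}(y)-v>0$. For $y=w$, this lower bound also exceeds $v-\mathrm{nv}(w)$. For $y\ne w$, we have $\mathrm{MR}(y)\ge\mathrm{pv}(y)-\mathrm{nv}(w)>v-\mathrm{nv}(w)$. So $c$ is the unique winner. ∎

Our randomized attack is not even adaptive.

**Theorem 3.5.** *Let $\beta$ be concave and $0<\varepsilon\le1$. Suppose that the chair asks each voter to compare $c$ with one independent, uniformly random rival. If $s(c)\ge(1+\varepsilon)\frac{m-2}{m-3}\,n$, then it succeeds with probability at least $1-m\exp(-\varepsilon^2n/(27m))$.*

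*Proof.* Let $Q_y$ be the number of voters asked about $y$, let $W_y$ be the number of them who prefer $c$, and put $W=\sum_yW_y$. By Lemma 2.1, $\mathrm{MR}(c)\le nB-W$.

Given a rival $y$, choose a rival $z\ne y$ with $W_z\le W/(m-2)$. Complete a vote with answer $y\succ c$ as $z\succ\dots\succ y\succ c$. Complete a vote with answer $c\succ z$ as $c\succ z\succ\dots\succ y$. In both cases $z$ gains at least $B-1$ on $y$. Every other vote can be completed with $z$ first and $y$ last. Hence $\mathrm{MR}(y)\ge nB-Q_y-W/(m-2)$, and the chair succeeds if
$$\frac{m-3}{m-2}\,W>\max_yQ_y.\tag{4}$$

We have $\mathbb EQ_y=n/(m-1)$. Also, $(m-1)\mathbb EW$ is the Borda score of $c$, which is at least $s(c)$. By the Chernoff bounds, each of the $m$ events $Q_y\ge(1+\varepsilon/3)\mathbb EQ_y$ and $W\le(1-\varepsilon/3)\mathbb EW$ has probability at most $\exp(-\varepsilon^2n/(27m))$. If none occurs, then (4) holds, because $(1-\varepsilon/3)(1+\varepsilon)\ge1+\varepsilon/3$. ∎

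## 4 Lower Bounds for Uninformed Chairs

Against a deterministic chair, an adversary may choose the answers as the questions arrive and complete the record afterwards. The chair behaves identically on the completed profile. Each question concerns an incomparable pair, so either answer is consistent.

Except in Section 4.3, we fix a rival $x$ that every voter ranks first, and put
$$R=\mathcal A\setminus\{c,x\},\qquad M=|R|=m-2.$$
Answers involving $x$ imply no relations among the other alternatives. By Lemma 2.1, the chair fails unless $L(c)>L(y)$ for all $y\in R$.

When discussing one vote we drop its index. We write $U(a)$ for the set of members of $R$ known above $a$, and $D$ for the set of alternatives known below $c$.

### 4.1 Borda Voting Rule

Fix an integer $1\le b\le M$ and let $h=M-b$. In each vote, the adversary lets $x$ win every comparison and otherwise uses two rules.

- **(A1)** For $\{c,y\}$ with $y\in R$, answer $y\succ c$ if $|U(c)\cup U(y)\cup\{y\}|\le h$. Otherwise *concede* $c\succ y$.
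- **(A2)** For $\{y,z\}\subseteq R$, if exactly one of them is in $U(c)$, that one wins. Otherwise the one with more members of $R$ known above it wins, with ties broken arbitrarily.

Rule (A2) is in the spirit of the weight-based adversaries for selection problems [Knu98, §5.3.3]. Its purpose here is to make a search for weak rivals certify many points for other rivals.

**Lemma 4.1.** *At all times in a vote answered by (A1) and (A2):*

1. *$|U(c)|\le h$, so the vote has a completion with $x$ first and at least $b$ alternatives below $c$;*
2. *$|U(z)|\ge h$ for every $z\in D$;*
3. *$|D|\le b$.*

*Proof.* Rule (A1) preserves $|U(c)|\le h$ explicitly. An answer $y\succ z$ within $R$ can enlarge $U(c)$ only if $z\in U(c)$ and $y\notin U(c)$, which (A2) excludes. For the completion, place $x$, then $U(c)$, then $c$, then the rest.

The set $D$ can grow in two ways. The first is a concession $c\succ y$. Afterwards $U(y)$ contains the former set $U(c)\cup U(y)$, which has at least $h$ members, and all other new members of $D$ lie below $y$. The second is an answer $y\succ z$ with $y$ already in $D$. Again all new members lie below $y$. This proves part 2.

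If $D$ is nonempty, a maximal element of $D$ has at least $h$ members of $R\setminus D$ above it. So $|D|\le M-h=b$. ∎

**Theorem 4.2.** *For Borda, let $b\ge1$ be an integer with $(b+1)(b+2)\le m$. Every deterministic chair fails on some profile in which every voter ranks at least $b$ alternatives below $c$. Consequently $\tau\ge n(\sqrt m-5/2)$ for every $n$.*

*Proof.* The hypothesis says that $M\ge b^2+3b$. We show that the adversary maintains, in every vote,
$$\sum_{y\in R}d(y)\ge M\,d(c).\tag{5}$$
Summing (5) over the votes gives some $y\in R$ with $L(y)\ge L(c)$, so the chair fails whenever it stops. Lemma 4.1 then supplies the profile.

Let $k=|D|=d(c)$. We may assume that $k\ge1$. Choose a maximal element $z$ of $D$. Let $q_1,\dots,q_r$ be the members of $R$ that *cover* $z$, meaning that they are known above $z$ with nothing known in between. No $q_j$ is in $D$, by the choice of $z$. No $q_j$ is in $U(c)$, since $c$ would then lie in between. Put
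$$E=|U(c)|+\sum_{j=1}^r|U(q_j)|.$$

Every member of $U(z)$ lies in $U(c)$, equals some $q_j$, or lies in some $U(q_j)$. By Lemma 4.1,
$$h\le|U(z)|\le E+r.\tag{6}$$

A covering relation cannot arise by transitivity, so each $q_j\succ z$ was an actual answer. Number the $q_j$ in the order of these answers. Since $U(c)$ only grows, neither $q_j$ nor $z$ was in $U(c)$ when the $j$th answer was given. By (A2), at that time $|U(q_j)|\ge|U(z)|\ge j-1$. Hence
$$E\ge r(r-1)/2.\tag{7}$$

Suppose that $E<b^2$. Then (7) gives $r\le2b$, and (6) gives $M-b<b^2+2b$, contrary to the hypothesis. So $E\ge b^2\ge kb$.

Now count the known relations by their lower elements. The alternatives $c,q_1,\dots,q_r$ are distinct and lie outside $D$, so
$$\sum_{y\in R}d(y)=\sum_{a\in R\cup\{c\}}|U(a)|\ge kh+E\ge k(h+b)=Mk.$$
This proves (5).

For the last assertion, take $b=\lfloor\sqrt m-3/2\rfloor$ when $m\ge7$. For smaller $m$ the claimed bound is negative. ∎

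### 4.2 Concave Scoring Rules

For a general concave rule, we let the chair's unsuccessful searches in some votes offset its gains in the others.

**Theorem 4.3.** *For every concave rule and $n\ge2$, $\tau\ge n\mu/18$.*

*Proof.* Let $b$ be the largest integer with $b(\beta(b)+1)\le m-1$. Then $1\le b\le(m-1)/2\le M$, and $b\beta(b)\le h+1$ for $h=M-b$.

Use (A1) and (A2) with one change. On the first $\lceil n/2\rceil$ occasions on which (A1) calls for a concession, answer $y\succ c$ instead and declare the vote *spoiled*. In a spoiled vote, $x$ wins and $c$ loses all their later comparisons, and other answers are arbitrary. These occasions therefore occur in distinct votes, and no concession is made until all of them have occurred.

We bound the contribution of each vote to $ML(c)-\sum_{y\in R}L(y)$.

- A spoiled vote has $D=\emptyset$ and $|U(c)|\ge h+1$. It contributes at most $-(h+1)$.
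- Any other vote with $D=\emptyset$ contributes at most $0$.
- Consider a vote with $k=|D|\ge1$, and let $k_y\le k$ be the number of members of $D$ known below $y\in R$. Lemma 4.1 gives $\sum_yk_y\ge kh$. By concavity, $\sum_y\beta(d(y))\ge\sum_yk_y\beta(k)/k\ge h\beta(k)$. The vote contributes at most $b\beta(k)\le b\beta(b)\le h+1$.

Votes of the third kind never outnumber the spoiled votes. So the total is at most $0$, and the chair fails. At least $\lfloor n/2\rfloor\ge n/3$ votes are unspoiled. By Lemma 4.1, the record has a completion with $s(c)\ge n\beta(b)/3$.

The maximality of $b$ gives $m/(b+1)<\beta(b+1)+3/2$. Therefore
$$\mu<2\beta(b+1)+\tfrac32\le2\beta(b)+\tfrac72<6\beta(b),$$
and the theorem follows. ∎

### 4.3 Veto Voting Rule

**Theorem 4.4.** *For veto and every $n$, $\tau\ge n-\lceil n/m\rceil$.*

*Proof.* Let $v=\lceil n/m\rceil$. An answer removes at most one element from the set $S_i$ of minimal elements, namely the winner of the comparison. The adversary answers in vote $i$ as follows.

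- While $|S_i|\ge3$, $c$ loses all its comparisons, and other answers are arbitrary.
- When $S_i=\{c,z\}$, any question other than $\{c,z\}$ involves a nonminimal alternative. Let such an alternative win.
- When $S_i=\{c,z\}$, call the question $\{c,z\}$ *decisive*. The first $v$ decisive questions in the election are answered $z\succ c$, and all later ones $c\succ z$.
- Once $|S_i|=1$, answers are arbitrary.

Suppose that the chair stops with $g$ votes having $|S_i|\ge2$. Then $\mathrm{pv}(c)=g+\mathrm{nv}(c)$, and $\mathrm{pv}(y)\le g+\mathrm{nv}(y)$ for every rival $y$.

Let $y$ be a rival with the least $\mathrm{nv}$. If $\mathrm{nv}(c)<v$, then $\mathrm{nv}(y)=0$. Otherwise $\mathrm{nv}(y)\le(n-v)/(m-1)\le v=\mathrm{nv}(c)$. In either case $y$ minimizes $\mathrm{nv}$ over all alternatives. So (3) gives $\mathrm{MR}(y)\le g\le\mathrm{MR}(c)$, and the chair fails.

Completing the $g$ undecided votes with $c$ not last gives $s(c)\ge n-v$. ∎

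### 4.4 Randomized Chairs

Finally, we show that for Borda no chair improves on the score per voter required in Theorem 3.5 by more than a factor $1+O(1/m)$. Random chairs can stop at a lucky moment, so a bound on expectations alone is not enough.

**Theorem 4.5.** *Let $\kappa=1$ for Borda and $\kappa=1/2$ for any other concave rule. Let $0<\lambda<1$ and $p=\lambda\kappa\frac{m-3}{m-1}$. For every $n$ there is a distribution on profiles, with $s(c)\sim\mathrm{Bin}(n,p)$, on which every chair succeeds with probability at most $\sqrt\lambda$.*

*Consequently, for every $\varepsilon>0$ and every randomized chair, there is a profile with $s(c)\ge(p-\varepsilon)n$ on which the chair succeeds with probability at most $\sqrt\lambda/(1-e^{-2\varepsilon^2n})$.*

*Proof.* Draw the votes independently. Each ranks $x$ first and orders $R$ uniformly at random. Independently of that order, $c$ is second last with probability $p$ and last otherwise. It suffices to treat deterministic chairs.

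We first need a fact about linear extensions. It belongs to the family of correlation inequalities in [GYY80], and we include a direct proof.

**Claim 4.6.** *Let $Y$ be an upward closed subset of a partial order on $M$ elements. In a uniformly random linear extension, the lowest element lies in $Y$ with probability at most $|Y|/M$.*

*Proof.* Number the positions from the bottom and fix $j>1$. Take an extension in which position $1$ holds an element of $Y$ and position $j$ does not. Mark the positions held by $Y$, and move the mark from $1$ to $j$. Refill the marked positions with $Y$ and the others with its complement, keeping both internal orders.

Elements of $Y$ move weakly up and all others move weakly down. Since $Y$ is upward closed, the result is a linear extension. The map is injective, so position $1$ is no more likely than position $j$ to hold an element of $Y$. These $M$ probabilities sum to $|Y|$. ∎

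For the record of a single vote, put
$$W=d(c)\in\{0,1\},\qquad \rho=\frac1M\sum_{y\in R}\min(d(y),2).$$

**Claim 4.7.** *Every deterministic strategy for questioning a single voter ends with $\mathbb EW\le\lambda\kappa\,\mathbb E\rho$.*

*Proof.* Let $z$ be the lowest member of $R$. Consider the *reference run* of the strategy, in which $R$ has its random order and $c$ is last. Pad it with idle steps to a fixed length $K$. After $t$ steps of this run, define
$$a_t=\frac{|U(c)|}M,\qquad u_t=\frac{|\{y\in R:d(y)\ge1\}|}M,\qquad H_t=\mathbf 1[z\in U(c)].$$
All three sequences start at $0$ and are nondecreasing. An answer makes at most one alternative newly nonminimal, so
$$a_t\le u_t\le u_{t-1}+1/M.\tag{8}$$

In the reference run, answers involving $c$ or $x$ say nothing about the order of $R$. Given the transcript $\mathcal F_t$ of the first $t$ steps, that order is a uniform linear extension of the known order on $R$. The set $U(c)$ is upward closed in $R$, so Claim 4.6 gives
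$$\mathbb E[H_t\mid\mathcal F_t]\le a_t.\tag{9}$$

Let $\pi=\mathbb EH_K$. If $c$ is last, the actual run is the reference run. In that case $W=0$, and the conditional expectation of $\rho$ is at least $\mathbb Eu_K\ge\pi$.

Suppose that $c$ is second last. The two runs agree until $\{c,z\}$ is asked, and this is the only question that can put $z$ into $U(c)$ in the reference run. Hence $W=H_K$. If this question is asked at step $t$, every member of $R$ already known above $c$ now has both $c$ and $z$ known below it. Therefore $\rho\ge C$, where
$$C=(1-H_K)u_K+\sum_{t=1}^K(H_t-H_{t-1})(a_{t-1}+u_{t-1}).$$

Write $\delta a_t=a_t-a_{t-1}$ and $\delta u_t=u_t-u_{t-1}$. Summation by parts gives
$$C=u_K+H_Ka_K-\sum_tH_t(\delta u_t+\delta a_t).$$
The increments are nonnegative and determined by $\mathcal F_t$. By (9) and then (8),
$$\mathbb E\sum_tH_t(\delta u_t+\delta a_t)\le\mathbb E\sum_t\Big(a_t\,\delta u_t+u_{t-1}\,\delta a_t+\frac{\delta a_t}M\Big)=\mathbb E\Big[a_Ku_K+\frac{a_K}M\Big].$$
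It follows that
$$\mathbb EC\ge\pi+\mathbb E\big[(1-a_K)(u_K-H_K)\big]-\frac{\mathbb Ea_K}M\ge\pi-\frac{\mathbb Ea_K}M,$$
where the last step uses (9) and $a_K\le u_K$.

Considering $H_K=0$ and $H_K=1$ separately shows that $a_K\le C+H_K$. Substituting this yields
$$\mathbb EC\ge\frac{M-1}{M+1}\,\pi=\frac{m-3}{m-1}\,\pi.$$
Combining the two positions of $c$, we get $\mathbb E\rho\ge\frac{m-3}{m-1}\pi$, while $\mathbb EW=p\pi$. The claim follows from the definition of $p$. ∎

Put $X=\kappa\rho\in[0,2]$ and $\theta=\sqrt\lambda$. Since $W\in\{0,1\}$ and $X\mapsto\theta^X$ is convex,
$$\theta^{X-W}\le\theta^X+(\theta^{-1}-1)W\le1-\frac{1-\theta^2}2X+(\theta^{-1}-1)W.$$
By Claim 4.7, every single-voter strategy therefore satisfies
$$\mathbb E\,\theta^{X-W}\le1+(1-\theta)\Big(\theta-\frac{1+\theta}2\Big)\mathbb EX\le1.\tag{10}$$

We pass to $n$ voters by a standard optimal stopping argument. For a possible transcript $\sigma$ of one voter, let $V(\sigma)$ be the maximum of $\mathbb E[\theta^{X-W}\mid\sigma]$ over all ways of continuing to question that voter and then stopping. Then $V(\sigma)$ is at least the current value of $\theta^{X-W}$. It is also at least the expected value of $V$ after any one further question. By (10), $V(\emptyset)\le1$.

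Conditioned on the chair's whole transcript, the votes are independent, and vote $i$ is conditioned only on its own transcript $\sigma_i$. Each question changes just one $\sigma_i$. Thus $\prod_iV(\sigma_i)$ is a supermartingale. The number of questions is bounded, so the final record satisfies
$$\mathbb E\,\theta^{\sum_i(X_i-W_i)}\le1.\tag{11}$$

Suppose that the chair succeeds. Then $\sum_iW_i=L(c)>L(y)$ for all $y\in R$. For Borda, $L(y)$ is at least the integer $\sum_i\min(d_i(y),2)$. For any concave rule, it is at least the integer $\sum_i\min(d_i(y),1)$. In both cases
$$\sum_iW_i\ge1+\kappa\sum_i\min(d_i(y),2).$$
Averaging over $y\in R$ gives $\sum_i(W_i-X_i)\ge1$. By (11) and Markov's inequality, this event has probability at most $\theta$.

For the final assertion, Hoeffding's inequality shows that $s(c)\ge(p-\varepsilon)n$ with probability at least $1-e^{-2\varepsilon^2n}$. Condition on this event, and choose a profile on which the chair's success probability is at most its conditional average. ∎

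## 5 Conclusion and Future Work

An attacker who must discover the preferences through recorded comparisons cannot match the guarantee of [Dey18]. Under veto, a deterministic chair needs $c$ to have essentially the average score. Under Borda, with many alternatives and voters, it needs about $\sqrt m$ points per voter, while a randomized chair needs about one. Logging the answers is therefore an unconditional defense, but under Borda it is a weak one.

Three questions remain. First, our deterministic Borda bounds differ by $O(\log m)$ points per voter when $n\ge m$, and we do not know whether this term is necessary. Second, the threshold under pair limits much larger than $n/m$ is not determined here. Third, our results are confined to concave scoring rules, which leaves open plurality, general $k$-approval, maximin, Copeland and simplified Bucklin.
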